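\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{teor}{Theorem}[section]
\newtheorem{lema}[teor]{Lemma}
\newtheorem{coro}[teor]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\Ret}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{The limits of threshold strategies for log-convex jump densities and a terminal value at creeping ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the dividend problem with bounded rates and a reward $S$ at creeping ruin, for a Brownian motion with positive drift and compound Poisson claims. Zhu proved that a threshold strategy is optimal when the L\'evy density is completely monotone and $S$ is below an explicit bound. We show that log-convexity of the density suffices below this bound, and that in the log-convex class the bound cannot be enlarged by any factor $1+\varepsilon$. Indeed, every open set with compact closure in $(0,\infty)$ is the optimal no-dividend region of such a model with $S$ less than $1+\varepsilon$ times the bound. The density can be taken smooth and arbitrarily close to an exponential one. Apart from the intervals $(0,b)$, no other regions occur for log-convex densities. Finally, for log-convex densities and every $S\ge0$, the best threshold strategy for a given initial surplus earns at least half of the optimal value. The constant one half is sharp already for exponential claims.
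\end{abstract}

\section{Introduction}

A central theme in the optimal dividends problem for spectrally negative L\'evy processes is that convexity properties of the jump measure force the optimal strategy to be simple. Loeffen \cite{L08} proved that a barrier strategy is optimal if the L\'evy density is completely monotone, and Kyprianou, Rivero and Song \cite{KRS} weakened the assumption to log-convexity. For bounded dividend rates, Kyprianou, Loeffen and P\'erez \cite{KLP} proved that a threshold strategy is optimal under complete monotonicity. Standard examples of more complicated optimal strategies use densities that are not log-convex: Erlang claims in \cite{AM} and \cite[Remark 9]{KLP}, and an Erlang mixture with four bands in \cite{AG}. Threshold strategies can also fail for diffusions with discontinuous coefficients \cite{GWWZ}. The general theory of band strategies with a penalty at ruin is developed in \cite{APP}.

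A constant terminal value at ruin does not complicate the solution. With unrestricted rates, either a barrier or immediate liquidation is optimal. This was proved for completely monotone densities in \cite{L09}, and extended to log-convex tails and affine penalties in \cite{LR}. Zhu \cite{Z} introduced a terminal value that is paid only when ruin occurs by creeping. For bounded rates, a completely monotone density and a small enough terminal value, he showed that a threshold strategy is optimal. The earlier results suggest that a simple strategy should remain optimal for log-convex densities and all terminal values. We show that this is false in a strong sense.

In this article the surplus process is
\[
X_t=X_0+ct+\sigma B_t-\sum_{i=1}^{N_t}J_i,\qquad c>0,\quad \sigma>0,
\]
where $B$ is a standard Brownian motion and the sum is an independent compound Poisson process. Its L\'evy measure $\Pi(dy)=\rho(y)dy$ on $(0,\infty)$ is finite. We write $\nu=\sigma^2/2$, and $\PP_x,\E_x$ refer to $X_0=x$.

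A \emph{dividend strategy} $\pi$ is a progressively measurable rate $l^\pi_t\in[0,\delta]$, where $\delta>0$. The controlled surplus is $U^\pi_t=X_t-\int_0^tl^\pi_sds$, and the ruin time is $\tau_\pi=\inf\{t>0:U_t^\pi<0\}$. For a discount rate $q>0$ and a terminal value $S\ge0$, put
\begin{gather*}
D_\pi(x)=\E_x\int_0^{\tau_\pi}e^{-qt}l_t^\pi dt,\qquad
C_\pi(x)=\E_x\big[e^{-q\tau_\pi};\ \tau_\pi<\infty,\ U^\pi_{\tau_\pi}=0\big],\\
V_\pi^S=D_\pi+SC_\pi,\qquad V^S=\sup_\pi V_\pi^S .
\end{gather*}
Every Borel function $\ell:\mathbb R\to[0,\delta]$ defines a \emph{feedback strategy} $l_t=\ell(U_t)$. Indeed, an equation with bounded Borel drift and constant nonzero volatility has a unique strong solution \cite{Zv}, and this applies between claims. The \emph{threshold strategy} $\pi_b$, $b\ge 0$, corresponds to $\ell=\delta1_{(b,\infty)}$, and its value is $V_b^S$.

Let $\phi$ be the positive solution of $\log\E_0[e^{\theta X_1}]-\delta\theta=q$, and define
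\begin{equation}\label{S01}
S_0=\frac{c}{\Pi(0,\infty)+q},\qquad S_1=\frac{\delta/\phi-\nu}{c-\delta+\nu\phi}.
\end{equation}
Theorem 3.1 of \cite{Z} states that a threshold strategy with $b>0$ is optimal if $\rho$ is completely monotone, $\phi<\delta/\nu$ and $0<S<\min\{S_0,S_1\}$.

We prove that the conclusion holds for log-convex $\rho$ whenever $S<S_1$. Our main result is that, for log-convex $\rho$ and $S<(1+\varepsilon)\min\{S_0,S_1\}$, the region in which dividends must be withheld can be any open set with compact closure in $(0,\infty)$. In particular, infinitely many thresholds may be needed. This remains so if any finite number of the functions $\rho,-\rho',\rho'',\dots$ are required to be positive and log-convex, whereas requiring it of all of them is complete monotonicity. We also find the exact worst-case loss from using threshold strategies in the log-convex class.

The construction rests on a feature of the creeping reward. The value function jumps by $S$ at the origin. Because of this jump, the Hamilton--Jacobi--Bellman (HJB) equation, read as an equation for the L\'evy tail, is a Volterra equation of the second kind. We can therefore prescribe the value function and solve for the model. We do so near a degenerate model whose marginal value approaches one so quickly that it can be modified freely far from the origin without destroying log-convexity.

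The paper is organized as follows. Section 2 collects the facts we need about the HJB equation. Section 3 states the results and gives the construction. Section 4 contains the example with exponential claims, and Section 5 concludes. A perturbation lemma is proved in the appendix.

\section{Preliminaries on the HJB equation}

Functions on $[0,\infty)$ are extended by zero to $(-\infty,0)$, and derivatives at the origin are right derivatives. We write $\widehat f$ for the Laplace transform and $f*g(x)=\int_0^xf(x-y)g(y)dy$. The generator of $X$ is
\[
\G f(x)=\nu f''(x)+cf'(x)+\int_0^\infty[f(x-y)-f(x)]\Pi(dy),
\]
and the HJB equation is
\begin{equation}\label{HJB}
(\G-q)V+\delta(1-V')^+=0\quad\text{on }[0,\infty),\qquad V(0)=S.
\end{equation}
Put
\[
K(x)=q+\Pi(x,\infty),\qquad H(v)=cv+\delta(1-v)^+=(c-\delta)v+\delta+\delta(v-1)^+ .
\]
By Fubini's theorem, $V(x)=S+\int_0^xu(y)dy$ solves \eqref{HJB} if and only if
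\begin{equation}\label{Vol}
\nu u'+H(u)=SK+K*u .
\end{equation}
Suppose that $f\in C^2[0,\infty)$ has bounded first and second derivatives. It\^o's formula between claims and the compensation formula give, with the index $\pi$ omitted,
\begin{equation}\label{Dyn}
\E_x\big[e^{-q(t\wedge\tau)}f(U_{t\wedge\tau})\big]
=f(x)+\E_x\int_0^{t\wedge\tau}e^{-qs}\big[(\G-q)f(U_s)-l_sf'(U_s)\big]ds .
\end{equation}
The first lemma is the usual verification argument; compare \cite{KLP,Z}.

\begin{lema}\label{ver}
Let $V\in C^2[0,\infty)$ solve \eqref{HJB}, with $V$ and $u=V'$ bounded. Then $V=V^S$, and for every strategy $\pi$,
\begin{equation}\label{gap}
V(x)-V^S_\pi(x)=\E_x\int_0^\tau e^{-qs}\big[l_s(u(U_s)-1)^++(\delta-l_s)(1-u(U_s))^+\big]ds .
\end{equation}
\end{lema}
\begin{proof}
By \eqref{HJB}, $V''$ is bounded. Take $f=V$ in \eqref{Dyn}, note that $V(U_\tau)=S1_{\{U_\tau=0\}}$, and let $t\to\infty$. This gives \eqref{gap}. Its right side is nonnegative, and vanishes for the feedback rule $\ell=\delta1_{\{u\le1\}}$.
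\end{proof}

\begin{lema}\label{ex}
The function $V^S$ belongs to $C^2[0,\infty)$ and solves \eqref{HJB}. It is bounded, and $V^{S\prime}(x)\to0$ as $x\to\infty$.
\end{lema}
\begin{proof}
Since $H$ is Lipschitz, \eqref{Vol} has a unique $C^1$ solution $u_a$ on $[0,\infty)$ with $u_a(0)=a$. It depends continuously on $a$, locally uniformly in $x$. Put $V_a(x)=S+\int_0^xu_a$ and fix $\bar v>\max\{S,\delta/q\}$.

Suppose that $V_a$ first leaves $(-1,\bar v)$ at $x$, and that $u_a(x)=0$. If $V_a(x)=\bar v$, then $V_a''(x)\le0$ and the left side of \eqref{HJB} is at most $\delta-q\bar v<0$. If $V_a(x)=-1$, then $V_a''(x)\ge0$ and the left side is at least $q>0$. Both are impossible, so every first exit is transversal. The sets of $a$ for which $V_a$ first exits upwards, respectively downwards, are therefore open and disjoint.

By Gronwall's inequality there is $x_0>0$, independent of $a$, such that $|u_a-a|\le(1+|a|)/2$ on $[0,x_0]$. Hence both sets are nonempty. As $\mathbb R$ is connected, some $V_a$ stays in $(-1,\bar v)$.

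For this $a$, \eqref{HJB} gives $|u_a'|\le \mathrm{const}\cdot(1+|u_a|)$, and every unit interval contains a point where $|u_a|\le\bar v+1$. So $u_a$ and $u_a'$ are bounded, and $V_a=V^S$ by Lemma \ref{ver}. Every ruin time is at least $\tau_{\pi_0}$, which tends to infinity with the initial surplus. Thus $V^S(x)\to\delta/q$. Since $u_a'$ is bounded, it follows that $u_a(x)\to0$.
\end{proof}

We call the bounded open set
\[
\Ret=\{x>0:V^{S\prime}(x)>1\}
\]
the \emph{retention region}, or no-dividend region.

\begin{rem}\label{nec}
By Girsanov's theorem, a controlled surplus started at $x>0$ spends a positive expected time before ruin in every Borel subset of $(0,\infty)$ of positive Lebesgue measure, and no time in null sets. By \eqref{gap}, a feedback rule $\ell$ is therefore optimal for one, or for all, $x>0$ if and only if $\ell=0$ a.e.\ on $\Ret$ and $\ell=\delta$ a.e.\ on $\{x>0:V^{S\prime}(x)<1\}$.
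\end{rem}

Let $u=V^{S\prime}$ and $w=(u-1)^+$. The equation defining $\phi$ can be written as
\begin{equation}\label{phi}
\widehat K(\phi)=\nu\phi+c-\delta .
\end{equation}
In particular, the denominator of $S_1$ is positive. On taking Laplace transforms at $\phi$ in \eqref{Vol}, the terms containing $\widehat u(\phi)$ cancel, and we obtain
\begin{equation}\label{slope}
\nu u(0)=\frac\delta\phi-S\widehat K(\phi)+\delta\widehat w(\phi)\ \ge\ \nu+(S_1-S)\widehat K(\phi).
\end{equation}

\begin{lema}\label{sign}
Let $u\in C^1[0,\infty)$ solve \eqref{Vol}. Fix $x_0\ge0$, put $m=u(x_0)$, and define
\[
F(x)=SK(x)+m\int_0^xK(y)dy+\int_0^{x_0}K(x-y)(u(y)-m)dy-H(m),\qquad x\ge x_0 .
\]
Then $F(x_0)=\nu u'(x_0)$. If $F$ is nonnegative, nonpositive or negative throughout an interval $(x_0,x_1]$, then so is $u-m$.
\end{lema}
\begin{proof}
Put $g=u-m$ and write $H(u)-H(m)=hg$ with $h$ bounded and measurable. Then
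\[
\nu g'(x)+h(x)g(x)=F(x)+\int_{x_0}^xK(x-y)g(y)dy,\qquad g(x_0)=0 .
\]
An integrating factor turns this into a Volterra equation for $g$ with a nonnegative kernel. Its free term is an integral of $F$ over $(x_0,x)$ against a positive weight. The claim follows from the Neumann series.
\end{proof}

\begin{rem}\label{zero}
Lemmas \ref{ver}, \ref{ex} and \ref{sign} hold, with the same proofs, for the problem $\sup_\pi C_\pi$ in which dividends earn nothing. One takes $S=1$ and replaces $(1-v)^+$ and $(v-1)^+$ by $(-v)^+$ and $v^+$, so that $H(v)=cv+\delta(-v)^+$. The value function then tends to $0$ at infinity.
\end{rem}

\section{Main results}

Recall that $c>0$, $\sigma>0$ and $\Pi(0,\infty)<\infty$ throughout. The class of models under study is given by the assumption
\begin{equation}\label{A}
\rho\text{ is positive and log-convex on }(0,\infty).\tag{A}
\end{equation}
Every nonzero completely monotone density satisfies \eqref{A}.

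\subsection{The possible retention regions}

\begin{teor}\label{T1}
Let Assumption \eqref{A} hold and let $S\ge0$. Then either $\Ret=(0,b)$ for some $b\in[0,\infty)$, so that $\pi_b$ is optimal, or $\Ret$ has compact closure in $(0,\infty)$. The first alternative holds if $S\le\max\{S_1,0\}$, and $b>0$ if $S<S_1$.
\end{teor}

The main theorem shows that nothing more can be said about the second alternative, even when $S$ barely exceeds the bound of \cite{Z}.

\begin{teor}\label{T2}
Fix $\sigma,\delta,\lambda,p>0$, an integer $k\ge0$ and $\varepsilon\in(0,1)$. There is $L>0$ such that, for every bounded open set $\Omega\subset(L,\infty)$, one can find $c,q,S>0$ and an integrable L\'evy density $\rho\in C^\infty[0,\infty)$ with the following properties.
\begin{itemize}
\item[(a)] $\Ret=\Omega$, and $V^{S\prime}<1$ on $[0,\infty)\setminus\overline\Omega$.
\item[(b)] For $0\le j\le k$, the function $(-1)^j\rho^{(j)}$ is positive and strictly log-convex.
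\item[(c)] $q<\varepsilon$ and $|c-\lambda/p|<\varepsilon$. For some $\tilde p>0$ with $|\tilde p-p|<\varepsilon$,
\[
\left|\frac{(-1)^j\rho^{(j)}(x)}{\lambda\tilde p^{\,j+1}e^{-\tilde px}}-1\right|<\varepsilon,\qquad x\ge0,\quad 0\le j\le k .
\]
\item[(d)] $\E_0[X_1]>0$, $\phi<\delta/\nu$ and $S<(1+\varepsilon)\min\{S_0,S_1\}$.
\end{itemize}
\end{teor}

\begin{coro}\label{class}
An open set $\Omega\subset(0,\infty)$ is the retention region of a model satisfying \eqref{A} if and only if it is a bounded interval $(0,b)$ or has compact closure in $(0,\infty)$. For every $\varepsilon>0$, each such set occurs with $0<S<(1+\varepsilon)\min\{S_0,S_1\}$.
\end{coro}
\begin{proof}
Necessity is Theorem \ref{T1}. Replacing $(X,\delta,S)$ by $(aX,a\delta,aS)$, $a>0$, preserves \eqref{A} and multiplies $\Ret$, $S_0$ and $S_1$ by $a$. Hence Theorem \ref{T2} yields all open sets with compact closure in $(0,\infty)$. For $(0,b)$ with $b>0$, take any model from Theorem \ref{T2}, lower $S$ to $\frac12\min\{S_0,S_1\}$, apply Theorem \ref{T1} and rescale.
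\end{proof}

\begin{rem}
Take $\Omega=\bigcup_{j\ge1}\big(L+\frac1{2j+1},L+\frac1{2j}\big)$ in Theorem \ref{T2}. By Remark \ref{nec}, no feedback strategy with finitely many thresholds is optimal for any positive initial surplus. Yet in the same model a single threshold becomes optimal once $S$ is divided by $1+\varepsilon$.
\end{rem}

The last result measures the cost of using a threshold strategy regardless.

\begin{teor}\label{T3}
Let Assumption \eqref{A} hold and put $S_+=\max\{S_1,0\}$. For $S>S_+$ and $x\ge0$,
\begin{equation}\label{half}
V^S(x)\le\Big(2-\frac{S_+}S\Big)\sup_{b\ge0}V_b^S(x).
\end{equation}
Consequently $\sup_bV_b^S(x)\ge\frac12V^S(x)$ for all $S,x\ge0$. For every $\varepsilon>0$ there are a model with exponential claims and $S,x>0$ such that $\sup_bV_b^S(x)<(\frac12+\varepsilon)V^S(x)$.
\end{teor}

\subsection{Consequences of log-convexity}

Under \eqref{A}, the ratio $\rho(x+y)/\rho(x)$ is nondecreasing in $x$ for each $y>0$. Being integrable, $\rho$ is nonincreasing. Therefore
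\begin{equation}\label{ratio}
\frac{K(x)}{\rho(x)}=\frac q{\rho(x)}+\int_0^\infty\frac{\rho(x+y)}{\rho(x)}dy\quad\text{is nondecreasing,}
\end{equation}
which means that $K$ is log-convex. The use of such monotone ratios in renewal equations is classical; see \cite{BE}.

\begin{lema}\label{noreturn}
Let Assumption \eqref{A} hold, let $u=V^{S\prime}$, and suppose that $u(0)>0$. If $0<x_1<x_2$ and $u(x_1)\le u(0)$, then $u(x_2)\le\max\{u(x_1),0\}$.
\end{lema}
\begin{proof}
Suppose that $u(x_2)>\max\{u(x_1),0\}$. If $u$ has a zero in $[0,x_2]$, apply Lemma \ref{sign} at the first zero $x_0$. Then $F(x_0)\le0$, and $F$ is nonincreasing because $K$ is. Hence $u\le0$ on $[x_0,\infty)$, a contradiction.

Thus the minimum $m$ of $u$ over $[0,x_2]$ is positive. By the assumptions on $u(x_1)$, it is attained at an interior point $x_0$. Apply Lemma \ref{sign} there. We have $F(x_0)=0$ and, for $x>x_0$,
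\[
\frac{F'(x)}{\rho(x)}=m\frac{K(x)}{\rho(x)}-S-\int_0^{x_0}\frac{\rho(x-y)}{\rho(x)}(u(y)-m)dy .
\]
The right side is nondecreasing in $x$. If it is negative somewhere, then $F<0$, and hence $u<m$, immediately to the right of $x_0$. This contradicts the choice of $m$. Otherwise $F\ge0$, and hence $u\ge m>0$, on $[x_0,\infty)$. This contradicts Lemma \ref{ex}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The set $\Ret$ is bounded. If $u(0)<1$, it is also bounded away from zero. If $u(0)\ge1$, Lemma \ref{noreturn} shows that $u(x_1)\le1$ implies $u(x_2)\le1$ whenever $0<x_1<x_2$. Then $\Ret=(0,b)$. By \eqref{slope}, $u(0)\ge1$ if $S\le S_1$, and $u(0)>1$ if $S<S_1$.

It remains to treat $S=0$ with $u(0)<1$. Here $u(0)>0$ by the equality in \eqref{slope}, and $\nu u'(0)=-H(u(0))<0$ by \eqref{Vol}. Lemma \ref{noreturn} with $x_1\downarrow0$ gives $u\le u(0)<1$. So $\Ret$ is empty, which is the case $b=0$.
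\end{proof}

\begin{lema}\label{creep}
Under Assumption \eqref{A}, $C_\pi\le C_{\pi_0}$ for every strategy $\pi$.
\end{lema}
\begin{proof}
We use Remark \ref{zero}. Let $C=\sup_\pi C_\pi$ and $u=C'$. Since $C\le1=C(0)$, we have $u(0)\le0$. Suppose that $u$ has a zero, and apply Lemma \ref{sign} at the first zero $x_0$. Then $F(x_0)\ge0$: for $x_0>0$ because $u'(x_0)\ge0$, and for $x_0=0$ because $F=K$. Moreover,
\[
\frac{F(x)}{K(x)}=1+\int_0^{x_0}\frac{K(x-y)}{K(x)}u(y)dy
\]
is nondecreasing, as $K$ is log-convex and $u\le0$ on $[0,x_0]$. Hence $u\ge0$ on $[x_0,\infty)$. This is impossible, since $C(x_0)>0$ and $C(\infty)=0$. So $u<0$ everywhere, and paying at the maximal rate is optimal.
\end{proof}

\begin{proof}[Proof of \eqref{half}]
By Theorem \ref{T1}, some $\pi_b$ is optimal for the terminal value $S_+$. For any $\pi$, Lemma \ref{creep} gives
\[
V_\pi^S=V_\pi^{S_+}+(S-S_+)C_\pi\le V_b^{S_+}+(S-S_+)C_{\pi_0}\le V_b^S+\Big(1-\frac{S_+}S\Big)V_0^S .\qedhere
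\]
\end{proof}

For $S\le S_+$ a threshold strategy is optimal, so the bound $\frac12$ holds for all $S\ge0$. Its sharpness is proved in Section 4.

\subsection{A degenerate model and its perturbations}

Fix $\sigma,\delta,\lambda,p,k$ as in Theorem \ref{T2}. Put $z=p+\lambda/(\nu p)$. For a parameter $\eta>z$, define
\begin{equation}\label{par}
\begin{gathered}
\beta=z(\eta-z)\Big[\nu+\frac\delta\eta-\frac{\lambda}{p(\eta-p)}\Big],\qquad c=\frac\lambda p+\frac\beta z,\\
S=\frac\eta{pz},\qquad A=(Sp-1)(Sz-1).
\end{gathered}
\end{equation}
All four numbers are positive. As $\eta\downarrow z$, we have $\beta\to0$, $c\to\lambda/p$ and $S\to1/p$. Let
\[
K_0(x)=\lambda e^{-px}+\beta e^{-zx},\qquad u_0(x)=1-Ae^{-\eta x}.
\]

\begin{lema}\label{base}
We have $\nu u_0'+(c-\delta)u_0+\delta=SK_0+K_0*u_0$, and
\begin{equation}\label{fac}
S+\widehat u_0(\theta)=\frac{S(\theta+p)(\theta+z)}{\theta(\theta+\eta)} .
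\end{equation}
\end{lema}
\begin{proof}
Identity \eqref{fac} follows from $\eta=Spz$ and $S\eta+1-A=S(p+z)$. For $a\in\{p,z\}$,
\[
Se^{-ax}+\int_0^xe^{-a(x-y)}u_0(y)dy=\frac1a+\frac{Ae^{-\eta x}}{\eta-a}+\Big[S-\frac1a-\frac A{\eta-a}\Big]e^{-ax},
\]
and the bracket vanishes by \eqref{fac}. Hence
\begin{align*}
SK_0+K_0*u_0&=c+Ae^{-\eta x}\Big[\frac\lambda{\eta-p}+\frac\beta{\eta-z}\Big],\\
\nu u_0'+(c-\delta)u_0+\delta&=c+Ae^{-\eta x}\,[\nu\eta+\delta-c].
\end{align*}
The two brackets agree by the definitions of $\beta$ and $c$.
\end{proof}

\begin{rem}
For instance, $\nu=\lambda=p=1$, $\delta=\frac32$ and $\eta=3$ give $c=2$, $S=\frac32$, $K_0(x)=e^{-x}+2e^{-2x}$ and $u_0(x)=1-e^{-3x}$. In general, $(K_0,u_0)$ solves \eqref{Vol} for a model with $q=0$ and zero mean. The essential point is that $1-u_0$ decays faster than the term $\beta e^{-zx}$ which makes $K_0$ strictly log-convex.
\end{rem}

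Fix $\zeta\in(z,\eta)$. For $g\in C_c^\infty(0,\infty)$, put
\[
\|g\|=\sum_{j=0}^{k+6}\int_0^\infty e^{\zeta x}|g^{(j)}(x)|dx .
\]
Given $\alpha>0$ and real functions $f,w\in C_c^\infty(0,\infty)$, let $\Delta=\alpha+\|f\|+\|w\|$ and
\begin{equation}\label{uM}
u(x)=e^{-\alpha x}-Ae^{-\eta x}+f(x),\qquad M=\nu u'+(c-\delta)u+\delta+\delta w .
\end{equation}
Since $S>0$, the Volterra equation
\begin{equation}\label{inv}
SK+K*u=M
\end{equation}
has a unique continuous solution $K$. It is smooth on $[0,\infty)$, by induction from $(K*u)'=u(0)K+K*u'$.

\begin{lema}\label{pert}
Let $\eta$ and $\zeta$ be fixed. If $\Delta$ is small enough, then
\begin{equation}\label{Kexp}
K(x)=q+\tilde\lambda e^{-\tilde px}+\tilde\beta e^{-\tilde zx}+R(x),\qquad x\ge0,
\end{equation}
with real constants satisfying $0<q<\alpha\delta$ and $(\tilde\lambda,\tilde p,\tilde\beta,\tilde z)\to(\lambda,p,\beta,z)$ as $\Delta\to0$. The remainder satisfies $R^{(j)}(x)=O(\Delta e^{-\zeta x})$ for $0\le j\le k+3$, with a constant independent of $x,\alpha,f,w$. Moreover,
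\begin{equation}\label{load}
\int_0^\infty e^{\alpha x}(K(x)-q)dx<c .
\end{equation}
\end{lema}

The proof is given in the appendix.

\subsection{Verification}

\begin{proof}[Proof of Theorem \ref{T2}]
\emph{Step 1: every small perturbation satisfies (b)--(d).} Take $c,S$ from \eqref{par} and $q$ from \eqref{Kexp}, and put $\rho=-K'$. For $j\le k$, let $\rho_j=(-1)^j\rho^{(j)}$, $a_j=\tilde\lambda\tilde p^{\,j+1}$ and $b_j=\tilde\beta\tilde z^{\,j+1}$. By Lemma \ref{pert},
\begin{gather}
\rho_j(x)=a_je^{-\tilde px}+b_je^{-\tilde zx}+O(\Delta e^{-\zeta x}),\label{rhoj}\\
\rho_j(x)\rho_j''(x)-\rho_j'(x)^2=a_jb_j(\tilde z-\tilde p)^2e^{-(\tilde p+\tilde z)x}+O(\Delta e^{-(\tilde p+\zeta)x}).\notag
\end{gather}
For small $\Delta$ we have $\tilde p<\tilde z<\zeta$, and both expressions are positive for all $x\ge0$. This proves (b). In particular, $\Pi(dx)=\rho(x)dx$ is a finite L\'evy measure and $K(x)=q+\Pi(x,\infty)$. By \eqref{load},
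\[
\E_0[X_1]=c-\int_0^\infty\Pi(x,\infty)dx>0 .
\]

Now let first $\Delta\to0$ and then $\eta\downarrow z$. Since $\beta\to0$, \eqref{rhoj} shows that $\rho_j(x)/(\lambda\tilde p^{\,j+1}e^{-\tilde px})\to1$ uniformly in $x\ge0$. Also $q\to0$, $c\to\lambda/p$, $S\to1/p$ and $S_0=c/K(0)\to1/p$.

Further, $\widehat K(\theta)\to\lambda/(\theta+p)$ locally uniformly on $(0,\infty)$. The function $\nu\theta+\lambda/p-\delta-\lambda/(\theta+p)$ increases strictly from $-\delta$ to $\infty$. By \eqref{phi}, $\phi$ tends to its positive zero $\phi_0$, and
\[
S_1=\frac{c-\widehat K(\phi)}{\phi\widehat K(\phi)}\longrightarrow
\frac{\lambda/p-\lambda/(\phi_0+p)}{\lambda\phi_0/(\phi_0+p)}=\frac1p .
\]
Note that $S_1>0$ is equivalent to $\phi<\delta/\nu$. We may thus fix $\eta$, $\zeta$ and $\Delta_0>0$ such that (b), (c) and (d) hold whenever $\Delta\le\Delta_0$.

\emph{Step 2: choice of $L$.} For $2\le L<L'$, let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[L,L']$ and to $0$ outside $[L-1,L'+1]$. We choose it so that each derivative is bounded independently of $L$ and $L'$. Then
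\[
\|\chi Ae^{-\eta\,\cdot}\|\le \mathrm{const}\cdot e^{-(\eta-\zeta)L}.
\]
Fix $L$ such that this is at most $\Delta_0/2$ for every $L'$.

\emph{Step 3: prescribing the marginal value.} Given $\Omega$, take $L'$ with $\Omega\subset(L,L')$. Every open subset of $\mathbb R$ is the positivity set of a nonnegative smooth function. So there are smooth $h_+,h_-\ge0$ with $\{h_+>0\}=\Omega$ and $\{h_->0\}=\mathbb R\setminus\overline\Omega$. Put
\[
u=(1-\chi)\big(e^{-\alpha x}-Ae^{-\eta x}\big)+\chi\,(1+\alpha h_+-\alpha h_-),\qquad w=\alpha h_+ .
\]
Since $e^{-\alpha x}-Ae^{-\eta x}<1$, we have $u>1$ on $\Omega$, $u=1$ on $\partial\Omega$, and $u<1$ on the rest of $[0,\infty)$. Moreover $(u-1)^+=w$. The function $u$ has the form \eqref{uM} with
\[
f=\chi Ae^{-\eta x}+\chi\,(1-e^{-\alpha x}+\alpha h_+-\alpha h_-).
\]
For fixed $\Omega$, the second term and $w$ have norms of order $\alpha$. Hence $\Delta\le\Delta_0$ if $\alpha$ is small.

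Consider the model that Step 1 assigns to this choice. Since $w=(u-1)^+$, we have $M=\nu u'+H(u)$, so \eqref{inv} is exactly \eqref{Vol}. Therefore $V(x)=S+\int_0^xu$ solves \eqref{HJB}. Both $V$ and $V'$ are bounded, so $V=V^S$ by Lemma \ref{ver}. This proves (a).
\end{proof}

\section{An example with exponential claims}

We complete the proof of Theorem \ref{T3}. In the example, the company has a small chance of surviving to pay very large dividends. If it comes close to ruin instead, it can collect $S$ by paying at the maximal rate. A threshold strategy can secure only one of these two sources of value.

Let $\rho(y)=e^{-y}$. For a large integer $n$, put
\[
x=n^2,\qquad r=n^{-3},\qquad \delta=n^2+2,\qquad c=\nu r+\frac1{1-r},\qquad \mu=c-1 .
\]
Choose $\nu\in(0,1)$ so small that $\kappa=1/\nu$ and $\gamma=\frac1{\kappa-1}+\delta\kappa e^{1-\kappa}$ satisfy $e^{-\kappa x}+\gamma\le1/n$. Then $\mu=\E_0[X_1]\in(0,1)$. Put $s=\mu rx$ and $S=s/q$. We shall let $q\downarrow0$ with $n$ fixed.

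Let $T_a$ be the first passage time of $X$ below $a$. By the choice of $c$, the process $e^{-rX_t}$ is a martingale. The undershoot at $T_a$ is zero if the passage is continuous, and is standard exponential given that it occurs by a jump. Optional stopping gives
\begin{equation}\label{Lund}
\PP_x(T_n=\infty)\ge1-e^{-r(x-n)},\qquad
\PP_x(T_0=\infty)\le1-(1-r)e^{-rx}\le r(x+1).
\end{equation}

\subsection*{A lower bound for the optimal value}

Fix $h>x$ and $\mu'\in(0,\mu)$. Pay nothing until $X$ leaves $[n,h]$. From then until ruin, pay at rate $\mu'$ if it left upwards and at rate $\delta$ if it left downwards.

After an upward exit, the probability of never being ruined tends to one as $h\to\infty$. After a downward exit, the surplus lies in $(0,n]$ with probability at least $1-e^{-n}$. From there, a Brownian motion with drift $c-\delta\le-n^2$ reaches zero in mean time at most $1/n$. So creeping occurs before the next claim with probability at least $1-1/n$. Letting $q\downarrow0$, then $h\to\infty$, and then $\mu'\uparrow\mu$, we obtain
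\begin{equation}\label{low}
\begin{aligned}
\liminf_{q\downarrow0}qV^S(x)&\ge\mu\,\PP_x(T_n=\infty)+s\,\PP_x(T_n<\infty)(1-e^{-n})(1-1/n)\\
&\ge s\,\big(2-O(1/n)\big).
\end{aligned}
\end{equation}
The last step uses \eqref{Lund}, $T_n\le T_0$ and $rx=1/n$.

\subsection*{An upper bound for threshold strategies}

For functions of $y\ge0$ extended by zero, direct computation gives
\[
\G(y+1)=\mu,\qquad \G1=-e^{-y},\qquad
\G e^{-\kappa y}=-(\mu\kappa+1)e^{-\kappa y}+\frac{e^{-y}-e^{-\kappa y}}{\kappa-1}\le\frac{e^{-y}}{\kappa-1}.
\]
Let $\ell=\delta1_{(b,\infty)}$.
\begin{itemize}
\item Let $b\le1$. The function $f(y)=2(y+1)+2\mu e$ satisfies
\[
\G f+\ell(1-f')=2\mu(1-e^{1-y})-\ell\le0 .
\]
By \eqref{Dyn}, $D_{\pi_b}(x)\le f(x)$. Hence $qV_b^S(x)\le qf(x)+s$.

\item Let $b>1$. The function $g(y)=e^{-\kappa y}+\gamma$ satisfies $g(0)\ge1$ and
\[
\G g-\ell g'\le e^{-y}\Big[\frac1{\kappa-1}-\gamma+\delta\kappa e^{1-\kappa}\Big]=0 .
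\]
By \eqref{Dyn}, $C_{\pi_b}(x)\le g(x)\le1/n$. Applying \eqref{Dyn} to $y+1$ and using $\tau_{\pi_b}\le T_0$, we also get
\[
qD_{\pi_b}(x)\le q(x+1)+\mu\big(1-\E_x[e^{-qT_0}]\big).
\]
As $q\downarrow0$, the right side tends to $\mu\PP_x(T_0=\infty)\le s(1+n^{-2})$.
\end{itemize}
These bounds are uniform in $b$, so
\[
\limsup_{q\downarrow0}\ \sup_{b\ge0}qV_b^S(x)\le s\,(1+n^{-1}+n^{-2}).
\]
Comparing with \eqref{low}, and taking $n$ large and then $q$ small, proves the last assertion of Theorem \ref{T3}. \qed

\section{Conclusion}

For finite L\'evy measures with log-convex densities, we have determined which sets can be optimal retention regions when a reward is paid at creeping ruin. The threshold theorem of \cite{Z} extends to this class, and its bound on the reward is sharp there in the worst case: arbitrarily close to the bound, every open set with compact closure in $(0,\infty)$ occurs. These examples have a small discount rate and a small safety loading, and by \eqref{half} the best threshold strategy loses at most a fraction $\varepsilon$ in them. For large rewards the loss can approach one half, even with exponential claims, but never exceeds it. Theorem \ref{T2} controls only finitely many derivatives of the density, and makes no claim about which regions occur under complete monotonicity.

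\section*{Appendix}
\subsection*{A.1\quad Proof of Lemma \ref{pert}}

Since $u$ and $M$ are bounded, $K$ grows at most exponentially, by Gronwall's inequality. For large $\operatorname{Re}\theta$ we therefore have $\widehat K=\widehat M/(S+\widehat u)$, where
\begin{align*}
\widehat u(\theta)&=\frac1{\theta+\alpha}-\frac A{\theta+\eta}+\widehat f(\theta),\\
\widehat M(\theta)&=\frac{c-\delta-\nu\alpha}{\theta+\alpha}-\frac{A(c-\delta-\nu\eta)}{\theta+\eta}+\frac\delta\theta+(\nu\theta+c-\delta)\widehat f(\theta)+\delta\widehat w(\theta).
\end{align*}
The functions $\widehat f$ and $\widehat w$ are entire, so these formulas continue $\widehat K$ meromorphically. Integration by parts gives
\begin{equation}\label{dec}
|\widehat f(\theta)|+|\widehat w(\theta)|=O\big(\Delta(1+|\theta|)^{-k-6}\big),\qquad\operatorname{Re}\theta\ge-\zeta .\tag{A.1}
\end{equation}
Denote by $u_*,M_*,K_*$ the functions obtained with the same $\alpha$ and $f=w=0$. By Lemma \ref{base}, setting $\alpha=0$ as well gives $u_0$ and $K_0$.

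Fix three disjoint closed discs in $\{\operatorname{Re}\theta>-\zeta\}$, centred at $0$, $-p$ and $-z$. Let $\Gamma$ be the half-plane $\{\operatorname{Re}\theta\ge-\zeta\}$ with their interiors removed. Below, $\Delta$ is small.

\emph{Estimates outside the discs.} By \eqref{fac}, $S+\widehat u_0$ is bounded away from zero on $\Gamma$. The functions $S+\widehat u$ and $S+\widehat u_*$ differ from it by $O(\Delta)$ there, so the same holds for them. It follows that $\widehat K$ has no pole in $\Gamma$, and that $\widehat K\to\widehat K_0$ uniformly on $\Gamma$ as $\Delta\to0$. Since $\widehat M_*$ is uniformly bounded on $\Gamma$, \eqref{dec} yields
\begin{equation}\label{diff}
\widehat K-\widehat K_*=\frac{\widehat M-\widehat M_*}{S+\widehat u}-\frac{\widehat M_*\widehat f}{(S+\widehat u)(S+\widehat u_*)}=O\big(\Delta(1+|\theta|)^{-k-5}\big)\quad\text{on }\Gamma .\tag{A.2}
\end{equation}

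\emph{The discs around $-p$ and $-z$.} Here $\widehat M$ and $\widehat u$ are analytic. By \eqref{fac} and Rouch\'e's theorem, $S+\widehat u$ has exactly one zero in each disc, and it is simple. The zeros are real, by symmetry under conjugation. Call them $-\tilde p$ and $-\tilde z$; they tend to $-p$ and $-z$ as $\Delta\to0$. Let $\tilde\lambda$ and $\tilde\beta$ be the residues of $\widehat K$ at these points. They are real, and they tend to $\lambda$ and $\beta$ because $\widehat K\to\widehat K_0$ on the boundary circles.

\emph{The disc around $0$.} Here $(\theta+\alpha)(S+\widehat u)$ converges uniformly to $S(\theta+p)(\theta+z)/(\theta+\eta)$, which has no zero in the disc. The only pole of $(\theta+\alpha)\widehat M$ in the disc is at $0$. Thus $\widehat K$ is analytic at $-\alpha$, with
\begin{equation}\label{ma}
\widehat K(-\alpha)=c-\delta-\nu\alpha .\tag{A.3}
\end{equation}
Its only pole in the disc is a simple pole at $0$, with residue
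\[
q=\frac\delta{1/\alpha+S-A/\eta+\widehat f(0)} .
\]
Since $S-A/\eta=(S(p+z)-1)/\eta>0$ and $\widehat f(0)=O(\Delta)$, we get $0<q<\alpha\delta$.

\emph{Inversion.} The function $\widehat K_*$ is rational and vanishes at infinity. Its poles are $0$ and the two zeros of $S+\widehat u_*$, which lie in the discs by the argument above. So $K_*(x)$ is the sum of the residues of $e^{\theta x}\widehat K_*(\theta)$ in the three discs.

By \eqref{diff}, we may apply the Laplace inversion formula to $K-K_*$ and move the contour to $\operatorname{Re}\theta=-\zeta$. The residues coming from $\widehat K_*$ cancel $K_*$. This leaves \eqref{Kexp} with
\[
R(x)=\frac1{2\pi i}\int_{-\zeta-i\infty}^{-\zeta+i\infty}e^{\theta x}\big(\widehat K(\theta)-\widehat K_*(\theta)\big)d\theta .
\]
Again by \eqref{diff}, we may differentiate $k+3$ times under the integral sign, which gives the bounds on $R^{(j)}$.

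Finally, by \eqref{Kexp}, the Laplace transform of $K-q$ converges for $\operatorname{Re}\theta>-\tilde p$, where it equals $\widehat K(\theta)-q/\theta$. By \eqref{ma}, its value at $-\alpha$ is $c-\delta-\nu\alpha+q/\alpha<c$. This is \eqref{load}. \qed

\end{document}
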